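# A Product Law for Smooth Saddle-Point Problems: The Optimal Number of Primal Gradients in the $\ell_p\times\ell_2$ Set-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex-concave problems $\min_u\max_v f(u,v)$, where $u$ ranges over an $\ell_p$-ball with $2\le p\le\infty$, $v$ ranges over a Euclidean ball, and the gradient of $f$ is globally Lipschitz in these norms. For deterministic methods in high dimension we determine, up to a squared logarithm, how many evaluations of $\nabla_u f$ are needed for a small accuracy $\varepsilon$. The answer is the product of the complexities of smooth minimization over the two balls, namely $\varepsilon^{-p/(p+2)-1/2}$. For a box this is $\varepsilon^{-3/2}$, whereas smoothing gives $\varepsilon^{-2}$ and bilinear problems need only about $\varepsilon^{-1}$. The upper bound does not depend on the dimension and uses an equal number of proximal steps in $v$. The lower bound holds even if gradients and proximal steps in $v$ are not charged. If only ordinary gradients are available and all are charged, we show that the exponent for a box lies between $3/2$ and $7/4$.

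## 1. Introduction

We consider the saddle-point problem
$$
F(u):=\max_{v\in Q_2}f(u,v)\to\min_{u\in Q_1}. \tag{1}
$$
Here $Q_1\subset\mathbb R^{n_1}$ lies in the $\ell_p$-ball of radius $R_1$, with $p\ge2$, and $Q_2\subset\mathbb R^{n_2}$ lies in the Euclidean ball of radius $R_2$. The gradient of $f$ is $L$-Lipschitz in these norms. Put
$$
N_1=\left(\frac{LR_1^2}{\varepsilon}\right)^{\frac p{p+2}},\qquad N_2=\left(\frac{LR_2^2}{\varepsilon}\right)^{\frac12}, \tag{2}
$$
where $p/(p+2)=1$ for $p=\infty$. Up to a logarithmic factor, these are the high-dimensional complexities of smooth convex minimization over the two balls (Nemirovskii and Nesterov, 1985; Guzmán and Nemirovski, 2015).

Stonyakin et al. (2019) treat minimization and saddle-point problems within one framework of inexact models. For saddle-point problems they use a generalized Mirror Prox method, whose $O(1/\varepsilon)$ complexity is optimal in the Euclidean set-up. For $p>2$ this bound carries the range of a strongly convex prox-function, which grows as $n_1^{1-2/p}$. Smoothing in $v$ (Nesterov, 2005) removes the dimension but worsens the exponent. The lower bounds known to us have exponent at most one and come from bilinear problems (Nemirovsky, 1992; Ouyang and Xu, 2021) or from pure minimization.

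The table shows the number of evaluations of $\nabla_uf$ for $L=R_1=R_2=1$, without logarithmic factors.

| | $2\le p<\infty$ | $p=\infty$ |
|---|---|---|
| Mirror Prox (Nemirovski, 2004) | $n_1^{1-2/p}\varepsilon^{-1}$ | $n_1\varepsilon^{-1}$ |
| Smoothing, then an optimal method for $u$ | $\varepsilon^{-2p/(p+2)}$ | $\varepsilon^{-2}$ |
| Previous lower bound | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| **This paper, upper and lower bound** | $\varepsilon^{-p/(p+2)-1/2}$ | $\varepsilon^{-3/2}$ |

Our **first goal** is a method that needs $O(N_1N_2)$ evaluations of $\nabla_uf$ for small $\varepsilon$, with an absolute constant (Theorem 1). Smoothing multiplies the Lipschitz constant of the gradient by about $N_2^2$. We show that the fast gradient method can nevertheless keep the step sizes of the original constant $L$. For this, each linearization is replaced by an average of about $N_2$ suitably chosen linearizations.

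Our **second goal** is to prove that, in high dimension and for small $\varepsilon$, no deterministic method improves on this by more than a squared logarithm (Theorem 2). In particular, for every $p>2$ there is no dimension-free $O(1/\varepsilon)$ deterministic method for problem (1), although the bilinear case has this complexity up to a logarithm.

Counting the two partial gradients separately is customary in work on sliding (Lan and Ouyang, 2022). For $p=2$ the product $N_1N_2=LR_1R_2/\varepsilon$ is the classical bound, and Lin et al. (2020) attain its strongly convex analogue. Product lower bounds are known for Euclidean nonconvex-strongly-concave problems (Li et al., 2021; Zhang et al., 2021). Those constructions use nonconvexity, which is not available here. Sherman (2017) overcomes the lack of a good prox-function on a box for bilinear box-simplex games; see also Kornowski and Shamir (2024). Shugart and Altschuler (2025) gain constant factors for Euclidean quadratic problems by treating the two players differently, and they ask about non-quadratic problems. Loginov et al. (2026) study $\ell_1$-balls with Euclidean smoothness.

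Several of our tools are known. The outer loop is the fast gradient scheme of Stonyakin et al. (2019), used with a contracted subproblem as in Doikov and Nesterov (2020). The inner loop uses diagonal adaptivity (Duchi et al., 2011) and optimistic steps (Rakhlin and Sridharan, 2013; Mohri and Yang, 2016). The link between adaptive regret and random signs appears in Foster et al. (2017). The averaging of approximate subgradients is the transportation argument of bundle methods (Burachik et al., 1999). The lower bound uses the resisting oracle of Nemirovsky and Yudin (1983) and, like Guzmán and Nemirovski (2015), a smoothed maximum. The new ingredients are Lemma 1 and the smoothing (7).

## 2. Upper Bound

### 2.1 Definitions and Examples

Throughout, $1/p+1/q=1$, and $[s]_+=\max\{s,0\}$. The sets $Q_1,Q_2$ are convex, compact and contain the origin. Computations with these sets are not charged.

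**Definition 1.** The class $\mathcal F_p(L)$ consists of differentiable functions $f:\mathbb R^{n_1}\times\mathbb R^{n_2}\to\mathbb R$ that are convex in $u$, concave in $v$, and satisfy
$$
\begin{aligned}
\|\nabla_uf(u,v)-\nabla_uf(u',v')\|_q&\le L\big(\|u-u'\|_p+\|v-v'\|_2\big),\\
\|\nabla_vf(u,v)-\nabla_vf(u',v')\|_2&\le L\big(\|u-u'\|_p+\|v-v'\|_2\big)
\end{aligned}\tag{3}
$$
at all points. The duality gap is $\operatorname{Gap}(u,v)=F(u)-\min_{Q_1}f(\cdot,v)$. It is at least $F(u)-\min_{Q_1}F$.

**Definition 2.** We distinguish three kinds of oracle calls.

- A *$u$-call* at $(u,v)$ returns $\nabla_uf(u,v)$.
- A *$v$-call* at $(u,v)$ returns $f(u,v)$ and $\nabla_vf(u,v)$.
- A *proximal call* at $(u,v)$ with parameter $\lambda>0$ returns the maximizer of $f(u,\cdot)-\frac\lambda2\|\cdot-v\|_2^2$ over $Q_2$.

An ordinary first-order call is one $u$-call and one $v$-call. In the language of models, a proximal call uses the exact model of $f(u,\cdot)$ instead of the linear one.

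**Example 1 (Superposition of functions).** Let $f(u,v)=f_0(u)+\langle G(u),v\rangle$, where $f_0$ and the components of $G$ are convex. Let $Q_2$ be the nonnegative part of the ball. Then $F(u)=f_0(u)+R_2\|[G(u)]_+\|_2$, and a proximal call reduces to one $v$-call. Theorem 1 uses convexity and (3) only for $v,v'\in Q_2$, so it applies whenever (3) holds for such points.

Following Stonyakin et al. (2019), we call $\tilde v\in Q_2$ a *$\delta$-maximizer* of a differentiable concave function $\psi$ if $\langle\nabla\psi(\tilde v),v-\tilde v\rangle\le\delta$ for all $v\in Q_2$.

### 2.2 Fast Gradient Method with an Averaged Model

Replacing $f$ by $f(R_1u,R_1v)/(LR_1^2)$ and rescaling $\varepsilon$ does not change $N_1$ or $N_2$. We therefore describe the method for $L=R_1=1$. We also take $p<\infty$; the box is reduced to this case in Appendix A. Put
$$
d(u)=\|u\|_p^p,\qquad V[z](u)=d(u)-d(z)-\langle\nabla d(z),u-z\rangle,
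$$
$$
\mu=N_2^{-2},\qquad f_\mu(u,v)=f(u,v)-\tfrac\mu2\|v\|_2^2,\qquad F_\mu(u)=\max_{v\in Q_2}f_\mu(u,v).
$$
The parameters, whose numerical constants are not optimized, are
$$
M=\lceil N_2\rceil,\quad \lambda=\frac{\mu M}8,\quad K=\lceil 3\cdot10^7N_1+2\log_2N_2\rceil,\quad \theta=\frac{N_1^{2/p-1}}{6016},\quad \delta=\frac{\varepsilon}{16K}.
$$
Upper indices denote coordinates, and $0^0=1$.

**Algorithm 1.**

1. Take $x_0\in\operatorname{Argmin}_{Q_1}\langle\nabla_uf(0,0),\cdot\rangle$ and $y_0\in\operatorname{Argmax}_{Q_2}\langle\nabla_vf(0,0),\cdot\rangle$. Set $z_0=0$ and $A_0=2^{-K}\theta$.

2. For $k=1,\dots,2K$ do the following.

   (a) Set $\alpha_k=\min\{A_{k-1},\sqrt{\theta A_{k-1}}\}$, $A_k=A_{k-1}+\alpha_k$ and $\tau_k=\alpha_k/A_k$.

   (b) Set $\xi_0=x_{k-1}$. Let $v_0$ be a $\delta$-maximizer of $f_\mu(\xi_0,\cdot)$, and let $g_0=\nabla_uf(\xi_0,v_0)$.

   (c) For $t=1,\dots,M$ compute
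   $$
   h^i=\Big(\frac{\alpha_k^2}{M^2}\sum_{s=1}^{t-1}(g_s^i-g_{s-1}^i)^2\Big)^{1-q/2},
   $$
   $$
   u_t=\arg\min_{u\in Q_1}\Big\{\frac{\alpha_k}M\Big\langle g_{t-1}+\sum_{s=1}^{t-1}g_s,u\Big\rangle+d\Big(\frac{u-z_{k-1}}2\Big)+\frac14\sum_ih^i(u^i-z_{k-1}^i)^2\Big\}.
   $$
   Set $\xi_t=(1-\tau_k)x_{k-1}+\tau_ku_t$. Let $v_t$ be a $\delta$-maximizer of $f_\mu(\xi_t,\cdot)-\frac\lambda2\|\cdot-v_{t-1}\|_2^2$, and let $g_t=\nabla_uf(\xi_t,v_t)$.

   (d) With bars denoting averages over $t=1,\dots,M$, set
   $$
   x_k=\bar\xi,\qquad y_k=(1-\tau_k)y_{k-1}+\tau_k\bar v,\qquad z_k=\arg\min_{u\in Q_1}\{\alpha_k\langle\bar g,u\rangle+V[z_{k-1}](u)\}.
   $$

3. Output $(x_{2K},y_{2K})$.

**Theorem 1.** Let $2\le p\le\infty$, $f\in\mathcal F_p(L)$ and $0<\varepsilon\le L\min\{R_1^2,R_2^2\}$. Put $\widehat N_1=N_1+\ln N_2$. A deterministic method finds a point of $Q_1\times Q_2$ with $\operatorname{Gap}\le\varepsilon$ using
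$$
O(\widehat N_1N_2)\ \ u\text{-calls},\qquad O(\widehat N_1N_2)\ \text{ proximal calls},
$$
and one $v$-call. The proximal calls can be replaced by $O\big(\widehat N_1N_2^{3/2}\ln(2N_1N_2)\big)$ $v$-calls. All constants are absolute.

The proof is in Appendix A. It rests on the lemma below. The adaptive steps in (c) pay for the coordinatewise variation
$$
\Sigma^i=\Big(\sum_{t=1}^M(g_t^i-g_{t-1}^i)^2\Big)^{1/2}. \tag{4}
$$
The lemma bounds this variation by the movement of $v_t$ and by the errors of the linearizations at one point. Both quantities enter the analysis of the method with a negative sign.

**Lemma 1.** Let $f\in\mathcal F_p(L)$. Let $x,\xi_0,\dots,\xi_M\in\mathbb R^{n_1}$ and $v_0,\dots,v_M\in Q_2$ be arbitrary. Put
$$
g_t=\nabla_uf(\xi_t,v_t),\qquad \ell_t(u)=f_\mu(\xi_t,v_t)+\langle g_t,u-\xi_t\rangle,\qquad e_t=F_\mu(x)-\ell_t(x)\ge0 .
$$
Then
$$
\|\Sigma\|_q^2\le4L^2\sum_{t=1}^M\|v_t-v_{t-1}\|_2^2+32LM\sum_{t=0}^Me_t. \tag{5}
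$$

**Proof.** Take independent random signs $\sigma_1,\dots,\sigma_M$. Let $I(t)=t$ and $J(t)=t-1$ if $\sigma_t=1$, and exchange the two if $\sigma_t=-1$. Write $g_I=\frac1M\sum_tg_{I(t)}$, and define $v_I,e_I,g_J,v_J,e_J$ in the same way.

By concavity in $v$ and convexity in $u$, for every $u\in\mathbb R^{n_1}$,
$$
f_\mu(u,v_I)\ge\frac1M\sum_t\ell_{I(t)}(u)=F_\mu(x)-e_I+\langle g_I,u-x\rangle\ge f_\mu(x,v_I)-e_I+\langle g_I,u-x\rangle .
$$
By (3), the left-hand side is at most $f_\mu(x,v_I)+\langle\nabla_uf(x,v_I),u-x\rangle+\frac L2\|u-x\|_p^2$. Optimizing over $u$ gives
$$
\|g_I-\nabla_uf(x,v_I)\|_q^2\le2Le_I .
$$
The same holds for $J$. Hence, by (3) again,
$$
\|g_I-g_J\|_q\le L\|v_I-v_J\|_2+2\sqrt{L(e_I+e_J)}. \tag{6}
$$

We have $M(g_I-g_J)=\sum_t\sigma_t(g_t-g_{t-1})$. Khintchine's inequality $\mathbb E|\sum_t\sigma_tc_t|\ge\|c\|_2/\sqrt2$ (Szarek, 1976), applied in each coordinate, and convexity of the norm give
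$$
\|\Sigma\|_q\le\sqrt2\,M\,\mathbb E\|g_I-g_J\|_q .
$$
Moreover, $M^2\,\mathbb E\|v_I-v_J\|_2^2=\sum_t\|v_t-v_{t-1}\|_2^2$ and $M(e_I+e_J)\le2\sum_{t=0}^Me_t$. Substituting (6) and using $(a+b)^2\le2a^2+2b^2$ proves (5). ∎

**Remark 1 (Bilinear problems).** If $f$ is affine in each variable, the substitution $(u,v)\to(su,v/s)$ preserves $L$ and the product $R_1R_2$. Choose $s$ so that $N_1=1$. Theorem 1 then gives $O(\chi\ln(2\chi))$ ordinary calls, where $\chi=LR_1R_2/\varepsilon\ge1$, for every $p\ge2$. The lower bound of the next section is therefore due to nonlinearity.

## 3. Lower Bound

**Theorem 2.** Let $2\le p\le\infty$, and let $Q_1,Q_2$ be the $\ell_p$-ball of radius $R_1$ and the Euclidean ball of radius $R_2$. Assume that
$$
N_2\ge5,\qquad N_1\ge2700\ln^2(N_1N_2),
$$
which holds for all sufficiently small $\varepsilon$. Let $T\ge1$ and $n_1,n_2\ge N_1N_2(T+2)$. Consider a deterministic method that makes at most $T$ calls of all kinds, at arbitrary points, and fewer than
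$$
\frac{N_1N_2}{10800\,\ln^2(N_1N_2)}
$$
$u$-calls. Then there is $f\in\mathcal F_p(L)$ for which its output $\hat u\in Q_1$ satisfies $F(\hat u)-\min_{Q_1}F\ge2\varepsilon$.

The total number of calls $T$ affects only the required dimension. Under the assumptions of Theorem 2 we have $\widehat N_1\le2N_1$, so the two theorems match up to a factor $O(\ln^2(N_1N_2))$.

We now describe the hard function. Let $K,m\ge1$ be integers with $N=Km\ge3$; in this section $K$ is unrelated to Algorithm 1. Split $\{1,\dots,N\}$ into consecutive blocks $I_1,\dots,I_K$ of length $m$. Let $\Delta$ be the standard simplex in $\mathbb R^N$, and put
$$
\eta=\frac1{2\ln N}<\frac12,\qquad \Lambda=54\ln^2N,\qquad (Sw)_j=\sum_{i>j}w_i\quad(1\le j<N).
$$
For $w\in\Delta$ define
$$
\begin{aligned}
s_k(w)&=\sum_{i>km}w_i+\sum_{i\in I_k}\big(w_i^{1+\eta}-w_i\big),\\
\phi(w)&=\frac12\sum_{k=1}^K[s_k(w)]_+^2+\frac1N\sum_{i=1}^N\big(w_i^{1+\eta}+2iw_i\big).
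\end{aligned}\tag{7}
$$
The function $\phi$ is nonnegative, convex and continuously differentiable. For $x\in\mathbb R^N$ and $y\in\mathbb R^{N-1}$ let
$$
w(x,y)=\arg\max_{w\in\Delta}\Big\{-\langle w,x\rangle-\phi(w)-\tfrac12\|y-\sqrt m\,Sw\|_2^2\Big\}. \tag{8}
$$
The hard function is the optimal value in (8), after a hidden linear change of variables.

The term $[s_k]_+^2$ smooths block $k$ only when there is mass beyond that block. It vanishes on the last occupied block, so it never pushes mass onto coordinates the method has not seen. There are only $O(\ln N)$ blocks of non-negligible mass where this term is too weak, and on them the Euclidean term in (8) supplies the missing curvature. The next two lemmas make this precise.

**Lemma 2.** Let $\rho=\Lambda^{1/2}m^{-1/p}$ and $h=w(x',y')-w(x,y)$. Then
$$
\max\big\{\rho^{-1}\|h\|_q,\ \sqrt m\,\|Sh\|_2\big\}\le\rho\|x'-x\|_p+\|y'-y\|_2 .
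$$

**Lemma 3.** Let $1\le t\le N$. If $x_i=0$ for all $i\ge t$ and $y_j=0$ for all $j\ge t$, then $w(x,y)_i=0$ for all $i>t$. Consequently, $(Sw(x,y))_j=0$ for all $j\ge t$.

Both lemmas and Theorem 2 are proved in Appendix B.

## 4. Concluding Remarks

First, when a proximal step in $v$ counts as one call, Theorems 1 and 2 determine the total deterministic complexity up to a squared logarithm. With ordinary first-order calls only, they place it between $N_1N_2$ and $N_1N_2^{3/2}$, up to logarithms. For a box these bounds are $\varepsilon^{-3/2}$ and $\varepsilon^{-7/4}$. We have not closed this gap.

Second, Lemma 1 needs smoothness in $u$ outside $Q_1$, although the method queries only feasible points. We do not claim Theorem 1 for functions that are smooth only on $Q_1\times Q_2$.

Finally, we do not know whether the product law holds for randomized methods, or when both balls are non-Euclidean. For two boxes it would give $\varepsilon^{-2}$.

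## Appendix A. Proof of Theorem 1

Until the last paragraph, $p<\infty$ and $L=R_1=1$. Thus
$$
\varepsilon=N_1^{-1-2/p}\le1,\qquad \mu R_2^2=\varepsilon,\qquad R_2\le N_2 .
$$
Clarkson's inequality states that $d(\frac{u+z}2)+d(\frac{u-z}2)\le\frac12(d(u)+d(z))$. Together with convexity of $d$ it gives
$$
V[z](u)\ge2\,d\Big(\frac{u-z}2\Big). \tag{9}
$$

In the next two lemmas we fix an outer iteration $k$. We write $\alpha=\alpha_k$, $\tau=\tau_k$, $x=x_{k-1}$, $z=z_{k-1}$ and $\gamma=\|\Sigma\|_q/M$, with $\Sigma$ from (4).

**Lemma 4.** For all $u\in Q_1$,
$$
\frac\alpha M\sum_{t=1}^M\langle g_t,u_t-u\rangle\le V[z](u)-V[z_k](u)+47(\alpha\gamma)^q .
$$

**Proof.** Put $c_t=\alpha g_t/M$, $\Delta_t=c_t-c_{t-1}$ and $\Gamma_t^i=(\sum_{s=1}^t(\Delta_s^i)^2)^{1/2}$. Then $\|\Gamma_M\|_q=\alpha\gamma$. Define
$$
\omega_t(u)=d\Big(\frac{u-z}2\Big)+\frac14\sum_i(\Gamma_t^i)^{2-q}(u^i-z^i)^2,\qquad
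\Omega_t=\min_{u\in Q_1}\Big\{\sum_{s=1}^t\langle c_s,u\rangle+\omega_t(u)\Big\}.
$$
We have $\Omega_0=0$ and $\omega_t\ge\omega_{t-1}$.

Let $\tilde u$ attain $\Omega_t$, and put $\zeta=\tilde u-u_t$. The point $u_t$ minimizes $\langle c_{t-1}+\sum_{s=1}^{t-1}c_s,\cdot\rangle+\omega_{t-1}$ over $Q_1$. By its optimality condition and (9),
$$
\Omega_t\ge\Omega_{t-1}+\langle c_t,u_t\rangle+\sum_i\Big(\Delta_t^i\zeta^i+2|\zeta^i/4|^p+\tfrac14(\Gamma_{t-1}^i)^{2-q}(\zeta^i)^2\Big).
$$
We bound each summand from below, omitting the index $i$. Coordinates with $\Delta_t=0$ give a nonnegative summand and are ignored. Recall that $1<q\le2$.

- If $|\Delta_t|\ge\Gamma_{t-1}$, then $\Gamma_t\le\sqrt2|\Delta_t|$. By Young's inequality the summand is at least $-(4|\Delta_t|)^q\ge-16\sqrt2\,\Delta_t^2\Gamma_t^{q-2}$.
- Otherwise $\Gamma_t\le\sqrt2\,\Gamma_{t-1}$, and the summand is at least $-\Delta_t^2\Gamma_{t-1}^{q-2}\ge-\sqrt2\,\Delta_t^2\Gamma_t^{q-2}$.

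Also $\sum_t\Delta_t^2\Gamma_t^{q-2}\le\int_0^{\Gamma_M^2}s^{q/2-1}ds\le2\Gamma_M^q$. Summation therefore gives
$$
\sum_t\langle c_t,u_t\rangle\le\Omega_M+46(\alpha\gamma)^q .
$$

For $\Gamma,s\ge0$ we have $\Gamma^{2-q}s^2\le\Gamma^q+s^p$, as one sees by separating the cases $s\le\Gamma^{q-1}$ and $s>\Gamma^{q-1}$. With (9) this yields $\omega_M(u)\le V[z](u)+(\alpha\gamma)^q$ for all $u$. Evaluating the minimand of $\Omega_M$ at $z_k$, we get
$$
\sum_t\langle c_t,u_t\rangle\le\alpha\langle\bar g,z_k\rangle+V[z](z_k)+47(\alpha\gamma)^q .
$$
Finally, optimality of $z_k$ gives $\alpha\langle\bar g,z_k\rangle+V[z](z_k)\le\alpha\langle\bar g,u\rangle+V[z](u)-V[z_k](u)$. ∎

**Lemma 5.** With $\ell_t$ as in Lemma 1,
$$
F_\mu(x_k)\le(1-\tau)F_\mu(x)+\frac\tau M\sum_{t=1}^M\ell_t(u_t)-\frac{\gamma^2}{128}+2\delta .
$$

**Proof.** Put $P=\sum_{t=1}^M\|v_t-v_{t-1}\|_2^2$ and $\bar e=\frac1M\sum_{t=1}^Me_t$, where $e_t=F_\mu(x)-\ell_t(x)$. By strong concavity and the choice of $v_0$,
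$$
f_\mu(x,v)\le f_\mu(x,v_0)-\tfrac\mu2\|v-v_0\|_2^2+\delta\qquad(v\in Q_2).
$$
Since $\ell_t(x)\le f_\mu(x,v_t)$, it follows that
$$
e_0\le\delta,\qquad \tfrac\mu2\|v_t-v_0\|_2^2\le e_t+\delta . \tag{10}
$$

Similarly, for $t\ge1$ and $v\in Q_2$,
$$
f_\mu(\xi_t,v)\le\ell_t(\xi_t)+\tfrac\lambda2\|v-v_{t-1}\|_2^2-\tfrac{\lambda+\mu}2\|v-v_t\|_2^2-\tfrac\lambda2\|v_t-v_{t-1}\|_2^2+\delta .
$$
Average over $t$, using convexity in $u$ and $\lambda/M=\mu/8$:
$$
f_\mu(x_k,v)\le\frac1M\sum_t\ell_t(\xi_t)+\frac\mu{16}\|v-v_0\|_2^2-\frac\mu{2M}\sum_t\|v-v_t\|_2^2-\frac{\mu P}{16}+\delta .
$$
By (10), $\frac\mu{16}\|v-v_0\|_2^2\le\frac\mu8\|v-v_t\|_2^2+\frac14(e_t+\delta)$ for each $t$. Since $\ell_t$ is affine,
$$
\ell_t(\xi_t)=(1-\tau)(F_\mu(x)-e_t)+\tau\ell_t(u_t).
$$
Maximizing over $v$ and using $\tau\le1/2$, we obtain
$$
F_\mu(x_k)\le(1-\tau)F_\mu(x)+\frac\tau M\sum_t\ell_t(u_t)-\frac{\bar e}4-\frac{\mu P}{16}+\frac54\delta .
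$$
Lemma 1, together with $M^{-2}\le\mu$ and $e_0\le\delta$, gives $\gamma^2\le4\mu P+32(\bar e+\delta)$. Hence $\frac{\bar e}4+\frac{\mu P}{16}\ge\frac{\gamma^2}{128}-\frac\delta4$, and the claim follows. ∎

**Proof of Theorem 1.**

*Accuracy.* For $s\ge0$ we have $s^q\le N_1^{-1}+N_1^{1-2/p}s^2$, as one sees by separating the cases $s^q\le N_1^{-1}$ and $s^q>N_1^{-1}$. Since $\alpha_k^2\le\theta A_k$ and $6016=47\cdot128$,
$$
47(\alpha_k\gamma)^q\le\frac{47}{N_1}+\frac{A_k\gamma^2}{128}. \tag{11}
$$
Fix $u\in Q_1$ and put $r_k=F_\mu(x_k)-f_\mu(u,y_k)$. Convexity and concavity give
$$
\frac1M\sum_t\ell_t(u)\le f_\mu(u,\bar v),\qquad A_{k-1}f_\mu(u,y_{k-1})+\alpha_kf_\mu(u,\bar v)\le A_kf_\mu(u,y_k).
$$
Multiply the inequality of Lemma 5 by $A_k$, and apply Lemma 4 and (11). The terms with $\gamma$ cancel:
$$
A_kr_k\le A_{k-1}r_{k-1}+V[z_{k-1}](u)-V[z_k](u)+\frac{47}{N_1}+2\delta A_k . \tag{12}
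$$

By (3), $f$ differs from its linearization at the origin by at most $\frac12(1+R_2)^2$ on $Q_1\times Q_2$. Thus $\operatorname{Gap}(x_0,y_0)\le(1+R_2)^2\le4N_2^2$. The gaps of $f$ and $f_\mu$ differ by at most $\varepsilon/2$. Hence $r_0\le5N_2^2$, and $A_0r_0\le1$ because $2^K\ge N_2^2$. Also $V[z_0](u)=\|u\|_p^p\le1$.

During the first $K$ iterations $A_k$ doubles, so $A_K=\theta$. Afterwards $\sqrt{A_k}-\sqrt{A_{k-1}}\ge\sqrt\theta/(1+\sqrt2)$. Therefore
$$
A_{2K}\ge\frac{\theta K^2}9=\frac{K^2}{9\cdot6016\,\varepsilon N_1^2}.
$$
Summing (12) gives
$$
r_{2K}\le\frac{2+94K/N_1}{A_{2K}}+4K\delta\le96\cdot9\cdot6016\,\frac{\varepsilon N_1}K+\frac\varepsilon4\le\frac\varepsilon2 .
$$
As $u$ is arbitrary, $\operatorname{Gap}(x_{2K},y_{2K})\le\varepsilon$.

*Number of calls.* After initialization the method makes $2K(M+1)=O(\widehat N_1N_2)$ $u$-calls and solves as many problems in $v$. Each of these problems is solved exactly by one proximal call.

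To use $v$-calls instead, note that each objective $\psi$ has a $3$-Lipschitz gradient. Its condition number $\kappa$ is $O(N_2^2)$ for $t=0$ and $O(N_2)$ for $t\ge1$. The restarted fast gradient method finds a point $v\in Q_2$ within distance $s\le R_2$ of the maximizer in $O(\sqrt\kappa\ln(2R_2/s))$ calls. Let $v^+$ be the projection of $v+\nabla\psi(v)/3$ onto $Q_2$. This map is nonexpansive and fixes the maximizer, so $\|v^+-v\|_2\le2s$. The optimality condition of the projection then gives
$$
\langle\nabla\psi(v^+),v'-v^+\rangle\le6\|v^+-v\|_2\|v'-v^+\|_2\le24sR_2\qquad(v'\in Q_2).
$$
Take $s=\delta/(24R_2)$. Since $R_2^2/\delta=16KN_2^2$, the total is $O(KN_2^{3/2}\ln(2N_1N_2))$ $v$-calls.

*The case $p=\infty$.* Put $p'=\max\{2,\ln n_1\}$. Then $\|u\|_\infty\le\|u\|_{p'}\le e\|u\|_\infty$. Hence $f\in\mathcal F_{p'}(L)$, and $Q_1$ lies in the $\ell_{p'}$-ball of radius $eR_1$. The corresponding value of $N_1$ is at most $e^2LR_1^2/\varepsilon$. None of the constants above depends on $p$, so the theorem follows. ∎

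## Appendix B. Proof of Theorem 2

**Proof of Lemma 2.** Put $\Theta(w)=\phi(w)+\frac m2\|Sw\|_2^2$. For $w,w'\in\Delta$ let $h=w'-w$ and
$$
\mathcal E=\langle\nabla\Theta(w')-\nabla\Theta(w),h\rangle .
$$
Since $\sum_ih_i=0$, we have $h_i=(Sh)_{i-1}-(Sh)_i$, with $(Sh)_0=(Sh)_N=0$. Convexity of $\phi$ gives
$$
\mathcal E\ge m\|Sh\|_2^2\ge\frac m4\|h\|_2^2. \tag{13}
$$
In particular, the maximizer in (8) is unique. We claim that also
$$
\mathcal E\ge\Lambda^{-1}\|h\|_1^2. \tag{14}
$$

The restriction of $\Theta$ to the segment $[w,w']$ is convex and continuously differentiable. So $\mathcal E$ is at least the integral of its second derivative, which exists almost everywhere. At an interior point $\tilde w$ of the segment, $\tilde w_i>0$ whenever $h_i\ne0$; we consider only these coordinates. Almost everywhere on the segment, the second derivative is at least $\sum_iD_ih_i^2$, where
$$
D_i=\eta\,\tilde w_i^{\eta-1}\Big([s_k(\tilde w)]_++\frac1N\Big)+\frac m4\qquad(i\in I_k).
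$$
By the Cauchy–Schwarz inequality, (14) follows once we show $\sum_iD_i^{-1}\le\Lambda$. Note that $N^{-2\eta}=1/e$.

If $\tilde w_i<N^{-2}$, then $D_i^{-1}\le N\tilde w_i^{1-\eta}/\eta\le e/(\eta N)$. These coordinates contribute at most $2e\ln N$.

For the remaining coordinates, put $\beta_k=\sum_{i\in I_k}\tilde w_i$ and $T_k=\sum_{j\ge k}\beta_j$. These coordinates lie in blocks with $T_k\ge N^{-2}$. Since $\beta_k/T_k\le\ln(T_k/T_{k+1})$ for all such blocks except possibly the last,
$$
\sum_{k:\,T_k\ge N^{-2}}\frac{\beta_k}{T_k}\le1+2\ln N\le3\ln N .
$$
There are two cases for such a block.

- If $\beta_k>T_k/4$, we use $D_i\ge m/4$. The block contributes at most $4\le16\beta_k/T_k$.
- If $\beta_k\le T_k/4$, then $s_k(\tilde w)\ge T_k-2\beta_k\ge T_k/2$. As $\tilde w_i^\eta\ge1/e$, we get $D_i^{-1}\le2e\tilde w_i/(\eta T_k)$. The block contributes at most $4e(\ln N)\beta_k/T_k$.

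In both cases the contribution is at most $16(\ln N)\beta_k/T_k$. Altogether $\sum_iD_i^{-1}\le2e\ln N+48\ln^2N\le\Lambda$, which proves (14).

By Hölder's inequality, (13), (14) and $\Lambda\ge4$,
$$
\|h\|_q^2\le\|h\|_1^{2(1-2/p)}\|h\|_2^{4/p}\le\Lambda^{1-2/p}(4/m)^{2/p}\mathcal E\le\rho^2\mathcal E .
$$
Now let $w=w(x,y)$ and $w'=w(x',y')$. The point $w$ maximizes $\langle\sqrt m\,S^\top y-x,\cdot\rangle-\Theta$ over $\Delta$, and similarly for $w'$. Adding the two optimality conditions gives
$$
\mathcal E\le\langle y'-y,\sqrt m\,Sh\rangle-\langle x'-x,h\rangle\le\sqrt{\mathcal E}\,\big(\|y'-y\|_2+\rho\|x'-x\|_p\big).
$$
Both $\rho^{-1}\|h\|_q$ and $\sqrt m\|Sh\|_2$ are at most $\sqrt{\mathcal E}$, so the lemma follows. ∎

**Proof of Lemma 3.** Let $w$ maximize the objective in (8) over the face $\{w\in\Delta:w_i=0\text{ for }i>t\}$, and let $t\in I_k$. For $j\ge k$ there is no mass beyond block $j$, so $s_j(w)\le0$. Therefore, for all $i\ge t$,
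$$
\partial_i\phi(w)=\sum_{j<k}[s_j(w)]_++\frac{(1+\eta)w_i^\eta+2i}N .
$$
Since $1+\eta<2$, this gives $\partial_i\phi(w)\ge\partial_t\phi(w)$ for $i>t$.

The derivative of the other two terms of (8) in $w_i$ is
$$
-x_i+\sqrt m\sum_{j<i}\big(y_j-\sqrt m(Sw)_j\big).
$$
It is the same for all $i\ge t$, because $x_i=0$ for $i\ge t$ and $y_j=(Sw)_j=0$ for $j\ge t$. Hence no partial derivative of the objective with $i>t$ exceeds the one with $i=t$. So $w$ satisfies the optimality conditions on the whole simplex. ∎

**Proof of Theorem 2.** Take
$$
K=\Big\lfloor\frac{N_1}{2700\ln^2(N_1N_2)}\Big\rfloor,\qquad m=\Big\lfloor\frac{N_2}{\sqrt2}\Big\rfloor,\qquad r=\sqrt{\frac{2\varepsilon}{LK}} .
$$
Then $3\le N\le N_1N_2$ and $N\ge N_1N_2/(10800\ln^2(N_1N_2))$. In particular, the method makes at most $N-1$ $u$-calls. Also $50\Lambda K\le N_1$.

*The family of functions.* Reserve $N$ disjoint groups of $T+2$ coordinates in $\mathbb R^{n_1}$. Let $a_i$ be a vector supported on the $i$-th group with $\|a_i\|_q=1$. Let $b_1,\dots,b_{N-1}\in\mathbb R^{n_2}$ be orthonormal. Denote by $G_1$ and $G_2$ the matrices with rows $a_i$ and $b_j$. Then $\|G_1u\|_p\le\|u\|_p$ and $\|G_1^\top h\|_q=\|h\|_q$. Define
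$$
f(u,v)=\frac{Lr^2}2\max_{w\in\Delta}\Big\{-\frac{\langle w,G_1u\rangle}{\rho r}-\phi(w)-\frac12\Big\|\frac vr-\sqrt m\,G_2^\top Sw\Big\|_2^2\Big\}. \tag{15}
$$
This function is convex in $u$. It is concave in $v$, because the expression in braces is jointly concave in $(w,v)$. The maximizer is $w=w\big(G_1u/(\rho r),\,G_2v/r\big)$, and by Danskin's theorem
$$
\nabla_uf=-\frac{Lr}{2\rho}G_1^\top w,\qquad \nabla_vf=\frac L2\big(r\sqrt m\,G_2^\top Sw-v\big). \tag{16}
$$
Lemma 2 now gives (3), so $f\in\mathcal F_p(L)$.

*The resisting oracle.* Phase $t$ consists of the calls after the $(t-1)$-th $u$-call, up to and including the $t$-th. At the start of phase $t$, the vectors $a_i,b_i$ with $i<t$ are fixed.

At the $t$-th $u$-call we choose $a_t$ and $b_t$ orthogonal to the $u$- and $v$-components, respectively, of all points queried so far, including the current one. When the method stops, we choose the remaining vectors in the same way, and make the remaining $a_i$ orthogonal to $\hat u$ as well. The assumed dimensions leave room for these choices.

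For any completion of the choices, a query $(u,v)$ in phase $t$ has $(G_1u)_i=0$ and $(G_2v)_i=0$ for all $i\ge t$. By Lemma 3, the maximizer $w$ vanishes beyond coordinate $t$, and $(Sw)_j=0$ for $j\ge t$. By (15) and (16), the value $f(u,v)$ and the gradient $\nabla_vf(u,v)$ depend only on $a_i,b_i$ with $i<t$. The gradient $\nabla_uf(u,v)$ depends in addition only on $a_t$.

For a proximal call at $(u,v)$, put $E=\operatorname{span}\{v,b_1,\dots,b_{t-1}\}$. The previous paragraph applies to $(u,v')$ for every $v'\in E$. So the restriction of $f(u,\cdot)$ to $E$ is already determined, and $\nabla_vf(u,v')\in E$ by (16). Since $Q_2$ is a Euclidean ball centered at the origin, the maximizer of the proximal objective over $E\cap Q_2$ satisfies the optimality conditions over all of $Q_2$.

Thus every call can be answered when it is made, and all answers agree with the final function (15).

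*The error.* The vector $a_N$ is chosen after the method stops, so $(G_1\hat u)_N=0$. Let $w^\circ=(0,\dots,0,1)$ and $v^\circ=r\sqrt m\,G_2^\top Sw^\circ$. Then
$$
\|v^\circ\|_2\le rm\sqrt K=m\sqrt{2\varepsilon/L}\le R_2,\qquad \phi(w^\circ)=\frac{K-1}2+\frac1N+2\le3K .
$$
Therefore
$$
F(\hat u)\ge f(\hat u,v^\circ)\ge-\frac{Lr^2}2\cdot3K .
$$

The vectors $a_i$ have disjoint supports, so there is $u^\circ\in Q_1$ with $(G_1u^\circ)_i=R_1N^{-1/p}$ for all $i$. From $50\Lambda K\le N_1$ we get $50\Lambda K^{1+2/p}\le N_1^{1+2/p}=LR_1^2/\varepsilon$. This is equivalent to
$$
\frac{R_1N^{-1/p}}{\rho r}=\frac{R_1}{\Lambda^{1/2}K^{1/p}\,r}\ge5K .
$$
Since $\phi\ge0$, it follows that $F(u^\circ)\le-\frac{Lr^2}2\cdot5K$. Consequently,
$$
F(\hat u)-\min_{Q_1}F\ge Lr^2K=2\varepsilon . \qquad ∎
$$
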